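# Causal Layering with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A layering of a causal graph lists causes ahead of their effects. For discrete acyclic models with injective noise, it can be recovered from a conditional entropy oracle if the noise entropies are known or weakly increase along edges. We ask what the same oracle reveals when the graph has cycles, so that there may be no source or sink to remove. Assuming unique solutions and a weak form of faithfulness, the answer is exactly the ancestor relation, and we recover it in polynomial time. For positive distributions, we replace the oracle by a flow computation on the interaction terms of the log-probability. For $n$ variables of bounded degree and i.i.d. noise of unknown law, this gives a polynomial-time algorithm that uses $O(\log n)$ samples. If the noises only have equal entropies, then $\Omega(n)$ samples can be necessary, even when every noise law is known. Without cycles, $O(\log n)$ samples suffice in that setting too.

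## 1 Introduction

Causal discovery often begins by ordering the variables. Feigenbaum et al. [2024] showed that, for discrete models with injective noise, an order can be found by comparing conditional entropies with noise entropies. Their algorithm SOUR repeatedly detects and deletes sources, and their algorithm SIR does the same with sinks. The noise entropies must be known, or weakly increasing along directed paths. The latter condition generalizes i.i.d. noise.

A graph with feedback may have neither sources nor sinks, and then neither algorithm has a correct first step. Yet injective noise and the conditions on noise entropies still make sense. In this paper, we ask what they determine about a graph with cycles, and at what cost. We give three results.

1. **The oracle determines exactly the ancestor relation.** The entropy of a set of variables is at least the entropy of its noise, with equality precisely when no edge enters the set. This yields the strongly connected components and their partial order in polynomial time (Theorem 4). Under our assumptions, nothing more about the graph is identifiable in general (Theorem 5).
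2. **For positive distributions, no entropies are needed.** A second inequality, for the variance of the log-probability, has the same equality cases (Theorem 3). It involves only local terms, and it turns layering into a flow problem. For bounded degree and i.i.d. noise, $O(\log n)$ samples then suffice, however large the components are (Theorem 6). The algorithm is given neither the noise law nor a bound on the strength of the edges.
3. **With feedback, equal noise entropies are exponentially more costly than i.i.d. noise.** Layering can require $n/6$ samples when the noise laws are known, their entropies are equal, and the inequality above has a constant gap (Theorem 7). For acyclic graphs, the same task takes $O(\log n)$ samples.

We do not assume linearity, generic parameters, small components or disjoint cycles. We do assume that the equations have unique solutions, which is automatic without cycles.

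Section 1.1 discusses earlier work. Sections 2 and 3 give the definitions and assumptions. Section 4 proves the two inequalities, and Section 5 turns them into algorithms. Section 6 treats finite samples, and Section 7 concludes.

### 1.1 Related Literature

The closest work is Feigenbaum et al. [2024], from which we take the oracle, injective noise, directed faithfulness and the conditions on noise entropies. Gao and Aragam [2021] identify DAGs under equal conditional entropies and weaker conditions, with polynomial sample bounds. Vo et al. [2026] detect sinks of discrete DAGs from the law of each variable given all the others. Ghoshal and Honorio [2018] detect sinks of linear models from the precision matrix, and the sink test in Theorem 6.3 is a discrete analogue of theirs. All of these works assume acyclicity.

For cyclic graphs, independence-based methods return an equivalence class, which need not fix the ancestor relation [Richardson, 1996; Mooij and Claassen, 2020]. The components and their order can be recovered in linear non-Gaussian models [Lacerda et al., 2008; Madaleno et al., 2026], and Oh et al. [2026] study the sample cost of this task in linear models. We know of no earlier result that recovers them from noise entropies in discrete cyclic models. Our solvability conditions come from Pearl and Dechter [1996] and Bongers et al. [2021].

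Several of our tools are classical. Partial orders are read from tight sets by Bixby et al. [1985], and from maximum flows by Picard and Queyranne [1980]. When the variables are trajectories, the information term in Theorem 2 is a form of directed information [Massey, 1990]. Lemma 3 adapts the neighborhood search of Bresler et al. [2013], and Lemma 4 is a standard consequence of the monotonicity of balanced loads [Hajek, 1990].

## 2 Preliminaries

### 2.1 Graph Theory

Let $G=(V,E)$ be a digraph on $n\ge2$ nodes, without self-loops. We write $Par(v)$ for the parents of $v$, and call $Par(v)\cup\{v\}$ the *family* of $v$. The set $An(v)$ consists of $v$ and all nodes with a directed path to $v$. A set is *ancestral* if no edge enters it from outside. Thus $An(v)$ is the smallest ancestral set containing $v$. By a *component* we mean a strongly connected component.

**Definition 1 (layerings).** A layering of $G$ is an ordered partition of $V$ in which each component lies within one part, and each edge between different components points to a strictly later part.

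For a DAG, this is the usual definition. Grouping the nodes by $|An(v)|$, in increasing order, always gives a layering. It therefore suffices to find the sets $An(v)$.

### 2.2 Causality

Each node has a variable $X_v$ with values in a finite set $\mathcal X_v$, and a noise $N_v$ with law $q_v$ on a finite set $\mathcal N_v$. The noises are independent, and

$$X_v=f_v(X_{Par(v)},N_v)\qquad(v\in V).\tag{1}$$

We write $P$ for the law of $X$ on $\mathcal X=\prod_v\mathcal X_v$, and $h_v=H(N_v)$. The oracle returns conditional entropies of sets of variables. We only ask it for $H(S):=H(X_S)$. For a vector $c\in\mathbb R^V$, we put $c(S)=\sum_{v\in S}c_v$. Logarithms are natural.

For functions on $\mathcal X$, inner products and the norm $\|\cdot\|$ refer to the **uniform** probability measure. Let $M_v$ average over the coordinate $x_v$, and let $M_S=\prod_{v\in S}M_v$. Every function $F$ is the sum of the orthogonal terms

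$$F_T=\prod_{v\in T}(I-M_v)\,M_{V-T}F\qquad(T\subseteq V)$$

[Efron and Stein, 1981]. The term $F_T$ depends only on $x_T$ and satisfies $\|F_T\|_\infty\le2^{|T|}\|F\|_\infty$. It vanishes if $F$ does not depend on some coordinate in $T$. Also, $\sum_{T\subseteq S}F_T=M_{V-S}F$.

**Definition 2 (weights and contrasts).** Suppose $P$ and all $q_v$ are positive, and let $L=\log P$. The *interaction weight* of a nonempty set $T$ is $e_T=\|L_T\|^2$. The *noise contrast* $\tau_v$ is the variance of $\log q_v(Z)$ for $Z$ uniform on $\mathcal N_v$. We put

$$e(S)=\sum_{\emptyset\ne T\subseteq S}e_T,\qquad D(S)=\tau(S)-e(S).$$

### 2.3 Submodular Functions

A set function $g$ is *submodular* if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. Entropy is submodular. So is $-e$, for any nonnegative weights $e_T$. We use the following known facts.

**Theorem 1 (submodular minimization).** Let $g$ be submodular, with $g(\emptyset)=0$.

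- **1.1** The function $g$ has a smallest and a largest minimizer. Both can be found with polynomially many evaluations and arithmetic operations, also when specified nodes are forced into or out of the set [Iwata et al., 2001].
- **1.2** There is a unique vector $b(g)$ such that, for every real $\lambda$, the largest minimizer of $g(S)-\lambda|S|$ is $\{v:b_v(g)\le\lambda\}$. Its coordinates sum to $g(V)$, and it can be computed with $O(n)$ minimizations. It is known as the minimum-norm base [Fujishige, 1980; see also Bach, 2013].

We say that $(g,c)$ *encodes* $G$ if $g$ is submodular and $g(S)\ge c(S)$ for all $S$, with equality exactly when $S$ is ancestral.

**Lemma 1 (decoding).** Suppose $(g,c)$ encodes $G$. Then $An(v)$ is the smallest minimizer of $g(S)-c(S)$ among sets containing $v$. If $c_u\le c_v$ for every edge $u\to v$, then $c=b(g)$.

*Proof.* The minimizers in the first claim are the ancestral sets containing $v$. For the second claim, write

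$$g(S)-\lambda|S|=\big(g(S)-c(S)\big)+\sum_{v\in S}(c_v-\lambda).$$

The set $\{v:c_v\le\lambda\}$ is ancestral, so it minimizes the first term. It is also the largest minimizer of the second term. Hence it is the largest minimizer of the sum. ∎

## 3 Assumptions

The first collection is in force throughout. The others apply only where we cite them.

**Assumption Collection 1 (global assumptions).**

- **1.1** *Injective noise:* For all $v$ and $x_{Par(v)}$, the map $f_v(x_{Par(v)},\cdot)$ is injective.
- **1.2** *Solvability:* For each noise vector in $\prod_v\mathcal N_v$, the system (1) has exactly one solution.

**Assumption Collection 2 (local assumptions on the model).**

- **2.1** *Unique subsystem solutions:* For every $B\subseteq V$, and all values of $x_{V-B}$ and of the noises in $B$, the equations of $B$ have at most one solution $x_B$.
- **2.2** *Edge faithfulness:* For every edge $u\to v$, the variables $N_u$ and $X_v$ are dependent.
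- **2.3** *Positivity:* $P(x)>0$ for all $x\in\mathcal X$.
- **2.4** *No cancellation:* If $S$ is not ancestral, then $\prod_{v\in S}\Pr[f_v(x_{Par(v)},N_v)=x_v]$ is not a function of $x_S$ alone.

Assumptions 1.2 and 2.1 hold for every DAG. They also hold when the variables are vectors whose individual coordinates depend on one another acyclically, such as the trajectories of interacting units. Another example is a linear system $X=BX+N$ over a finite field in which all principal minors of $I-B$ are nonzero. For Assumption 1.2 alone, invertibility of $I-B$ is enough.

Assumption 2.2 weakens the directed faithfulness of Feigenbaum et al., which requires dependence for every descendant of $u$. For positive distributions, Assumption 2.4 follows from 2.1 and 2.2 (Theorem 3.3). We never use ordinary faithfulness or d-separation, which can be unsound for discrete cyclic models [Neal, 2000].

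**Assumption Collection 3 (local assumptions on the noise).**

- **3.1** *Known or monotone entropies:* The vector $h$ is given, or $h_u\le h_v$ for every edge $u\to v$.
- **3.2** *Known or monotone contrasts:* The vector $\tau$ is given, or $\tau_u\ge\tau_v$ for every edge $u\to v$.

Both hold for positive i.i.d. noise, and both hold if the noise laws are positive and known. For binary noise with probabilities $p$ and $1-p$, the contrast is $\frac14\log^2\frac p{1-p}$, a strictly decreasing function of the entropy. The two assumptions are then equivalent.

## 4 Entropy and Contrast Bounds

We begin with the intuition. Fix all the noise outside a set $S$. The variables of $S$ are then a lossless encoding of the noise of $S$, even if that noise travels around a cycle. Any additional entropy in $X_S$ must have come from outside.

The second bound follows a similar accounting. Each node contributes one summand to $\log P$, and these summands are orthogonal. If an edge enters $S$, then part of the contribution of $S$ lies in interactions that extend outside $S$.

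**Lemma 2 (product formula).** Assume Assumption 2.3. Each map $f_v(x_{Par(v)},\cdot)$ is a bijection. Let $z_v(x)$ be the noise value that it sends to $x_v$. Then $x\mapsto z(x)$ is a bijection, every $q_v$ is positive, and

$$P(x)=\prod_v q_v(z_v(x)).$$

*Proof.* The map from noise vectors to solutions is injective by Assumption 1.1 and surjective by positivity. Hence $\prod_v|\mathcal N_v|=\prod_v|\mathcal X_v|$. Since $|\mathcal N_v|\le|\mathcal X_v|$ for each $v$, equality holds for each $v$. Thus $z$ is well defined and is the inverse of the solution map. The formula follows from independence of the noises, and it forces each $q_v$ to be positive. ∎

**Theorem 2 (entropy bounds).**

- **2.1** Assume Assumption 2.1. For every $S\subseteq V$,
$$H(S)=h(S)+I(X_S;N_{V-S}).$$
- **2.2** Assume Assumptions 2.1 and 2.2. Then $(H,h)$ encodes $G$.
- **2.3** Suppose Assumption 2.3 holds and Assumption 2.1 fails. Then the same structural functions, with suitable positive noise laws, give $H(S)<h(S)$ for some $S$.

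*Proof.*

**2.1** The pair $(N_S,N_{V-S})$ determines $X_S$. Conversely, $(X_S,N_{V-S})$ determines $X_{V-S}$ by Assumption 2.1. It therefore determines $X$, and then $N_S$ by injectivity. Consequently,

$$H(X_S\mid N_{V-S})=H(N_S\mid N_{V-S})=h(S),$$

which is the claimed identity.

**2.2** If $S$ is ancestral, its equations contain no outside variable. By Assumption 2.1, $X_S$ is then a function of $N_S$, so the mutual information vanishes. Otherwise, some edge $u\to v$ enters $S$, and

$$I(X_S;N_{V-S})\ge I(X_v;N_u)>0.$$

**2.3** There are a set $S$ and points $x\ne x'$ with $x_S=x'_S$ and $z_{V-S}(x)=z_{V-S}(x')$. By Lemma 2, $z_S(x)\ne z_S(x')$. Make $N_S$ uniform, and make $N_{V-S}$ constant and equal to $z_{V-S}(x)$. Then $X_S$ is a non-injective function of $N_S$, so $H(S)<h(S)$. By continuity, the inequality persists for nearby positive laws. ∎

Thus the entropy bound needs unique subsystem solutions. The next bound does not.

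**Theorem 3 (contrast bounds).** Assume Assumption 2.3.

- **3.1** We have $D(S)\ge0$ for all $S$. Equality holds if and only if $\prod_{v\in S}q_v(z_v(x))$ depends only on $x_S$. In particular, it holds for ancestral sets.
- **3.2** Under Assumption 2.4, the pair $(-e,-\tau)$ encodes $G$.
- **3.3** Assumptions 2.1 and 2.2 together imply Assumption 2.4.

*Proof.*

**3.1** Define

$$\ell_v(x)=\log q_v(z_v(x))-\frac1{|\mathcal N_v|}\sum_{z\in\mathcal N_v}\log q_v(z),\qquad \ell^S=\sum_{v\in S}\ell_v .$$

We use two observations.

(i) If $x$ is uniform, then so is $z(x)$, by Lemma 2. The functions $\ell_v$ are therefore independent and centered under the uniform measure. Hence $\|\ell^S\|^2=\tau(S)$ and $L-L_\emptyset=\ell^V$.

(ii) When $x_v$ varies and the other coordinates stay fixed, $z_v(x)$ takes each value once. Hence $M_v\ell_v=0$.

By (ii), $M_{V-S}$ annihilates $\ell_v$ for every $v\notin S$. Thus

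$$\sum_{\emptyset\ne T\subseteq S}L_T=M_{V-S}\,\ell^V=M_{V-S}\,\ell^S .$$

Since $M_{V-S}$ is an orthogonal projection,

$$D(S)=\|\ell^S\|^2-\|M_{V-S}\ell^S\|^2=\|\ell^S-M_{V-S}\ell^S\|^2.\tag{2}$$

This vanishes exactly when $\ell^S$ depends only on $x_S$. That is the case for ancestral $S$, because $\ell_v$ depends only on the family of $v$.

**3.2** The product in Assumption 2.4 is the product in part 3.1.

**3.3** By Assumption 2.1, the map $x\mapsto(x_S,z_{V-S}(x))$ is injective. By counting, it is bijective. Suppose the product in part 3.1 equals $\phi(x_S)$. Then, for all $x_S$ and $z_{V-S}$,

$$\Pr[X_S=x_S,\ N_{V-S}=z_{V-S}]=\phi(x_S)\prod_{v\notin S}q_v(z_v).$$

Hence $X_S$ and $N_{V-S}$ are independent. By Assumption 2.2, no edge enters $S$. ∎

## 5 Causal Layering Algorithms

Algorithm 1 searches for sets that attain the entropy bound. Algorithm 2 divides the weight of each interaction among its members, so that every node receives its contrast. There may be many such divisions, but they all give the same ancestor relation.

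> **Algorithm 1: Ancestors from entropies**
>
> **Assumptions:** 2.1, 2.2 and 3.1
> **Input:** The entropy oracle
>
> 1. If $h$ is not given, set $h\gets b(H)$.
> 2. For each $v$, return the smallest minimizer of $H(S)-h(S)$ subject to $v\in S$.

> **Algorithm 2: Ancestors from a flow**
>
> **Assumptions:** 2.3, 2.4 and 3.2
> **Input:** The list of nonzero weights $e_T$
>
> 1. If $\tau$ is not given, set $\tau\gets-b(-e)$.
> 2. Use a maximum flow to find numbers $\varphi_{T,v}\ge0$, for $v\in T$, with $\sum_{v\in T}\varphi_{T,v}=e_T$ and $\sum_{T\ni v}\varphi_{T,v}=\tau_v$.
> 3. Form a digraph $G'$ with an edge $u\to v$ whenever $u\in T-\{v\}$ and $\varphi_{T,v}>0$ for some $T$.
> 4. For each $v$, return its ancestor set in $G'$.

**Theorem 4 (correctness and running time).** Under its stated assumptions, each algorithm returns $An(v)$ for every $v$, and hence a layering of $G$. Algorithm 1 performs $O(n)$ submodular minimizations, and so makes polynomially many oracle calls. Algorithm 2 takes time polynomial in $n$ and the length of its input list.

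*Proof.* The running times follow from Theorem 1 and the polynomial solvability of maximum flow. Algorithm 1 is correct by Theorem 2.2 and Lemma 1.

For Algorithm 2, the pair $(-e,-\tau)$ encodes $G$ by Theorem 3.2. Lemma 1 justifies line 1. The rest of the argument uses only this encoding property.

Line 2 is a transportation problem whose total supply $e(V)$ equals its total demand $\tau(V)$. A collection of interactions with union $S$ has supply at most $e(S)\le\tau(S)$. By the max-flow min-cut theorem, the problem is feasible.

In any solution, the interactions contained in $S$ send exactly $e(S)$ to $S$. Therefore

$$D(S)=\sum_{T\not\subseteq S}\ \sum_{v\in T\cap S}\varphi_{T,v}.$$

The right side vanishes exactly when no edge of $G'$ enters $S$. So $G$ and $G'$ have the same ancestral sets, and hence the same sets $An(v)$. ∎

The assumptions of Algorithm 1 do not allow a finer conclusion.

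**Theorem 5 (limit of identifiability).** Let two digraphs on $V$ have the same sets $An(v)$. Then they carry models with the same law $P$ and the same i.i.d. noise, both satisfying Assumptions 2.1 and 2.2. In these models, each $f_v$ depends on every parent of $v$.

*Proof.* Apply the following construction to each graph. The noises are fair bits, and $X_v$ is a bit vector indexed by $An(v)$. Its coordinate $v$ is $N_v$. For $u\in An(v)-\{v\}$, choose a shortest path from $u$ to $v$, and let $p$ precede $v$ on it. Coordinate $u$ of $X_v$ copies coordinate $u$ of $X_p$.

The noise is injective. Every edge $u\to v$ is used, since it is the only shortest path from $u$ to $v$. Each coordinate is copied from a node closer to its origin, so the dependencies among coordinates are acyclic. This gives Assumptions 1.2 and 2.1. In both graphs, the solution is $X_v=(N_u)_{u\in An(v)}$, which also gives Assumption 2.2. ∎

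## 6 Sample Bounds

In this section, we see $m$ independent samples from $P$ and have no oracle. We assume Assumptions 2.3 and 2.4. All alphabets have size $k$, every node has at most $d$ parents and at most $d$ children, and all noise probabilities are at least $\alpha>0$. Constants in $O(\cdot)$ may depend on $k,d,\alpha$, and polynomial time refers to fixed $k,d$. A model has *gap* $\gamma\in(0,1]$ if $D(S)\ge\gamma$ for every non-ancestral $S$.

By Lemma 2, a nonempty $T$ has $L_T=0$ unless it lies in a family. Each node lies in at most $d+1$ families. Hence each node belongs to $O(1)$ sets with $L_T\ne0$, and $\|L_T\|_\infty=O(1)$ for all nonempty $T$.

**Lemma 3 (estimating interactions).** Let $\epsilon,\delta\in(0,1)$. A polynomial-time algorithm, given $k,d,\epsilon$ and at least $C_0\epsilon^{-2}\log(n/\delta)$ samples, where $C_0=C_0(k,d,\alpha)$, outputs functions $\widehat L_T$ of $x_T$ with the following property. With probability at least $1-\delta$, for all nonempty $T$, we have $\|\widehat L_T-L_T\|_\infty\le\epsilon$, and $\widehat L_T=0$ whenever $L_T=0$.

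*Proof.* Put $r=d^2+d$ and $\rho=\epsilon/(6\cdot2^{r+1})$. By the product formula, $P(x_v\mid x_{V-v})$ depends only on $x_v$ and a set $B_v$ of at most $r$ other coordinates. It is at least $\beta=\alpha^{d+1}/k$. By averaging and the chain rule, every assignment to $t$ variables has probability at least $\beta^t$.

Apply Hoeffding's inequality and a union bound to all assignments to at most $2r+1$ variables. With probability at least $1-\delta$, every empirical value $\log\widehat P(x_v\mid x_U)$ with $|U|\le2r$ is within $\rho$ of the true value. Assume this event.

For each $v$, search for a set $U_v\subseteq V-\{v\}$ of size at most $r$ such that

$$\big|\log\widehat P(x_v\mid x_{U_v})-\log\widehat P(x_v\mid x_{U_v\cup U'})\big|\le2\rho$$

for all assignments and all $U'\subseteq V-\{v\}$ of size at most $r$. The set $B_v$ passes this test. For any set that passes, taking $U'=B_v$ shows that $\log\widehat P(x_v\mid x_{U_v})$ is within $3\rho$ of $\log P(x_v\mid x_{V-v})$. The latter differs from $L$ by a function of $x_{V-v}$, so its $T$-term is $L_T$ whenever $v\in T$.

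Fix an order on $V$. For $T$ with first element $v$, estimate $L_T$ by the $T$-term of $\log\widehat P(x_v\mid x_{U_v})$. At most $2^rn$ of these estimates are nonzero. If $|T|>r+1$, the estimate and $L_T$ both vanish. Otherwise, the error is at most $3\rho\,2^{r+1}=\epsilon/2$. Finally, replace by zero each estimate whose supremum norm is at most $\epsilon/2$. ∎

**Lemma 4 (stability).** For any two systems of nonnegative weights,

$$\|b(-e)-b(-e')\|_1\le\sum_T|e_T-e'_T|.$$

*Proof.* First suppose $e'_T\ge e_T$ for all $T$. Fix $\lambda$, and let $A$ and $A'$ be the largest minimizers of $g(S)=-e(S)-\lambda|S|$ and $g'(S)=-e'(S)-\lambda|S|$. Since $g'-g$ is non-increasing and $g$ is submodular,

$$g'(A\cup A')-g'(A')\le g(A\cup A')-g(A')\le g(A)-g(A\cap A')\le0.$$

Thus $A\subseteq A'$. This holds for all $\lambda$, so $b(-e')\le b(-e)$ coordinatewise. By Theorem 1.2, the distance between these vectors is $e'(V)-e(V)$, as required. In general, compare both systems with their termwise maximum and use the triangle inequality. ∎

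Errors in individual weights can accumulate over a large component. For i.i.d. noise, we avoid this by computing exact rational weights that encode the same graph.

**Theorem 6 (sample upper bounds).** Each of the following can be done in polynomial time, with success probability at least $1-\delta$.

- **6.1** If all noises have the same law $q$, find all sets $An(v)$ from any $m\ge C\log(n/\delta)$ samples. Here $C$ depends only on $q$ and $d$. The algorithm is given $k,d,\delta$, but not $q$, $\alpha$ or a gap.
- **6.2** Under Assumption 3.2, given a gap $\gamma$, find all sets $An(v)$ from $O(n^2\gamma^{-2}\log(n/\delta))$ samples.
- **6.3** If $G$ is acyclic, given $\tau$ and a gap $\gamma$, find a layering from $O(\gamma^{-2}\log(n/\delta))$ samples.

*Proof.*

**6.1** Run Lemma 3 with $\epsilon=(\log(n/\delta)/m)^{1/4}$. If $C$ is large, the lemma applies and $\epsilon$ is below any prescribed positive constant depending on $q,d$. Assume its conclusion holds.

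*Finding the pattern of equal values.* For $\theta\in\mathbb R^k$, define $L^\theta(x)=\sum_v\theta_{z_v(x)}$. Up to an additive constant, this is the log-probability of the model with the same structural functions and common noise law proportional to $\exp\theta$. For nonempty $T$, at most $d+1$ summands contribute to $L^\theta_T$, and each depends on at most $d+1$ variables. Consequently,

$$L^\theta_T(x)=\langle w(T,x),\theta\rangle,$$

where the unknown vectors $w(T,x)$ lie in a finite set $W\subset\mathbb Q^k$ computable from $k,d$.

Let $y_1<\dots<y_J$ be the distinct nonzero values of $L_T(x)$ over all nonempty $T$ and all $x$. Put $y_0=0$, and define $j(T,x)$ by $L_T(x)=y_{j(T,x)}$. These values lie in the finite set $\{0\}\cup\{\langle w,\log q\rangle:w\in W\}$. So $J\le|W|$, and for fixed $q,d$ there are only finitely many possible vectors $y=(y_1,\dots,y_J)$.

For small $\epsilon$, distinct members of that finite set are more than $4\epsilon$ apart. Grouping the estimates that lie within $2\epsilon$ of each other then reveals $J$ and every index $j(T,x)$. It also gives a vector $\hat y$ with $\|\hat y-y\|_\infty\le\epsilon$.

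*Finding a subspace of valid values.* With the convention $y'_0=0$, let

$$K_0=\{y'\in\mathbb R^J:\ \text{some }\theta\text{ satisfies }\langle w(T,x),\theta\rangle=y'_{j(T,x)}\text{ for all }T\ne\emptyset\text{ and }x\}.$$

This is a rational subspace containing $y$. It is determined by the set of pairs $(w(T,x),j(T,x))$, which is a subset of $W\times\{0,\dots,J\}$. Enumerating all such subsets gives a list of rational subspaces that includes $K_0$ and depends only on $k,d,J$.

The algorithm computes the intersection $K$ of all listed subspaces within supremum distance $\epsilon$ of $\hat y$. There are finitely many possibilities for $y$ and for the list. Hence, for small $\epsilon$, each listed subspace that misses $y$ is more than $2\epsilon$ away from it. The selected subspaces are then exactly those containing $y$, and

$$y\in K\subseteq K_0.$$

*Constructing exact weights.* For $y'\in K$, let $e^{y'}_T$ be the uniform average of $(y'_{j(T,x)})^2$ over $x$, and put

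$$D^{y'}(S)=\frac{|S|}{n}\,e^{y'}(V)-e^{y'}(S).$$

Since $y'\in K_0$, these are the weights of a positive model on $G$ with i.i.d. noise. Theorem 3.1, applied to $V$, shows that its common contrast is $e^{y'}(V)/n$. The same theorem then shows that $D^{y'}$ is nonnegative and vanishes on ancestral sets. In particular, for each $S$, the map $y'\mapsto D^{y'}(S)$ is a positive semidefinite quadratic form on $K$. Its value at $y$ is $D(S)$.

Choose a rational basis $y^1,\dots,y^t$ of $K$, and set

$$e^*_T=\sum_i e^{y^i}_T,\qquad \tau^*_v=e^*(V)/n.$$

Then $\tau^*(S)-e^*(S)=\sum_iD^{y^i}(S)$ is nonnegative and vanishes on ancestral sets. Conversely, suppose it vanishes at $S$. A positive semidefinite form that vanishes on a basis is zero, so $D(S)=0$, and $S$ is ancestral by Theorem 3.2. Thus $(-e^*,-\tau^*)$ encodes $G$, and lines 2–4 of Algorithm 2 return all sets $An(v)$.

**6.2** Apply Lemma 3 with $\epsilon$ a small constant multiple of $\gamma/n$, and put $\hat e_T=\|\widehat L_T\|^2$. Only $O(n)$ weights are nonzero, so we can ensure $\sum_T|\hat e_T-e_T|\le\gamma/5$. Let $\hat\tau=\tau$ if it is given, and $\hat\tau=-b(-\hat e)$ otherwise. By Lemmas 1 and 4, $\|\hat\tau-\tau\|_1\le\gamma/5$.

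The submodular function $\widehat D(S)=\hat\tau(S)-\hat e(S)$ is therefore within $2\gamma/5$ of $D$ everywhere. For $u\ne v$, the minimum of $D$ over sets containing $v$ but not $u$ is zero if $u\notin An(v)$, and is at least $\gamma$ otherwise. Compute the corresponding minimum of $\widehat D$ and compare it with $\gamma/2$.

**6.3** If $A$ is ancestral and $v\in A$, then $D(A)=0$, and so

$$D(A-\{v\})=\sum_{T:\ v\in T\subseteq A}e_T-\tau_v.$$

This is zero if $v$ has no child in $A$, and is at least $\gamma$ otherwise. The sum has $O(1)$ nonzero terms. Lemma 3, with $\epsilon$ a small constant multiple of $\gamma$, estimates all these sums within $\gamma/3$. Starting from $A=V$, we can therefore remove sinks repeatedly, as in SIR. ∎

Parts 6.1 and 6.3 give logarithmic bounds when the noise is i.i.d. or the graph is acyclic. We now show that equal entropies cannot replace identical laws. In the construction, a correlation grows slowly along a path and then fades. Reversing the path requires only a tiny change at each node, but it reverses a strong edge in the middle.

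**Theorem 7 (sample lower bound).** For every even $n\ge4$, there are two models satisfying Assumptions 2.1–2.4, with $k=64$, $d=2$, $\alpha=10^{-6}$ and gap $0.3$, such that:

- **7.1** Each node has the same noise law in both models, and all nodes have the same noise entropy.
- **7.2** An algorithm that outputs a layering with probability at least $2/3$ in both models needs at least $n/6$ samples.

*Proof.* Let $V=\{1,\dots,n\}$, and split it into its first and second halves. Put a directed cycle through each half, and let $p(i)$ be the predecessor of $i$ on its cycle. Define

$$a_i=\min(i,n-i)/n\qquad(0\le i\le n).$$

Each variable consists of six signs. The noise $N_i$ consists of six independent signs with respective means

$$0,\quad \tfrac12,\quad 0,\quad a_{i-1},\quad a_i,\quad t_i.$$

Choose $t_i\ge0$ so that the last three signs have total entropy $2.5$ bits. A sign with mean in $[0,\frac12]$ has entropy between $0.81$ and $1$ bit. The last sign must therefore have entropy between $0.5$ and $0.88$ bits, which is achieved by some $t_i<0.8$. Each sign takes each value with probability at least $0.1$. This gives part 7.1 and the value of $\alpha$.

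In both models,

$$X_i^1=N_i^1,\qquad X_i^2=N_i^2X^1_{p(i)},\qquad X_i^6=N_i^6.$$

With $X_0^4=X_{n+1}^3=1$, the remaining coordinates are:

| | $X_i^3$ | $X_i^4$ | $X_i^5$ |
|---|---|---|---|
| Forward model | $N_i^4X_{i-1}^4$ | $N_i^3$ | $N_i^5$ |
| Backward model | $N_i^3$ | $N_i^5X_{i+1}^3$ | $N_i^4$ |

Besides the two cycles, the forward graph has the edges $i\to i+1$, and the backward graph has the edges $i+1\to i$. Both have $d=2$. In both, the components are the two halves, but their order is opposite. No layering is valid for both graphs.

*The assumptions hold.* Each structural function is bijective in its noise, and the dependencies among individual signs are acyclic. This gives Assumptions 1.1, 1.2, 2.1 and 2.3. For each edge $u\to v$, some coordinate of $X_v$ is a fair sign of $N_u$ multiplied by an independent sign with nonzero mean. This gives Assumption 2.2, and hence 2.4.

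*The gap is constant.* A sign $s$ with mean $a$ has log-probability $s\operatorname{artanh}(a)$ plus a constant. As functions of $x$, the $6n$ noise signs are distinct monomials, so they are orthonormal. By (2), $D(S)$ is the sum of $\operatorname{artanh}^2(a)$ over those noise signs of $S$ whose monomial involves a node outside $S$.

A non-ancestral set either splits a half or equals the downstream half. In the first case, a cycle edge enters it. In the second case, the middle edge enters it, and $a_{n/2}=\frac12$. Either way,

$$D(S)\ge\operatorname{artanh}^2(\tfrac12)>0.3.$$

*The distributions are close.* In both models, the observed signs split into the following independent blocks:

- the pairs $(X^1_{p(i)},X^2_i)$ of fair signs, with correlation $\frac12$;
- the pairs $(X^4_i,X^3_{i+1})$ of fair signs, with correlation $a_i$, for $1\le i<n$;
- the fair signs $X^3_1$ and $X^4_n$;
- the individual signs $X_i^5$ and $X_i^6$.

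The only difference is that $X_i^5$ has mean $a_i$ in the forward model and mean $a_{i-1}$ in the backward model. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_{\rm forward}\,\|\,P_{\rm backward})\le\sum_{i=1}^n\frac{(a_i-a_{i-1})^2}{1-a_{i-1}^2}\le\frac4{3n}.$$

By Pinsker's inequality, the laws of $m$ samples have total variation distance at most $\sqrt{2m/(3n)}$. Success with probability $2/3$ in both models requires distance at least $1/3$. Hence $m\ge n/6$. ∎

## 7 Conclusion

Comparing variables with their noise remains informative in the presence of feedback, once the comparison is made on sets. Under known or monotone noise entropies, it reveals exactly the ancestor relation. For positive distributions, the same relation can be read from a flow on the interactions of $\log P$. On bounded-degree graphs, this takes logarithmically many samples when the noise is i.i.d., whereas equal noise entropies can require linearly many.

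Two quantitative questions remain. Algorithm 1 makes polynomially many oracle calls, but we have not matched the quadratic bound known for DAGs. For known contrasts and a constant gap, our sample bounds leave the range between $n$ and $n^2\log n$ open.
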